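# Deciding Expected Values of Recursive Programs That Return a Counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact computation of expected results of recursive probabilistic programs whose procedures return unbounded numbers and branch on them. In our programs all data is finite, except for one integer variable per activation. This variable starts at zero, can be shifted by constants and compared with constants, and absorbs the results of calls by addition. Its positive part is returned. Probabilities depend on the finite data only, and there is no non-determinism. The class contains both probabilistic pushdown automata and probabilistic one-counter automata.

We translate such a program into a polynomial-size system of first-order constraints and prove that one specified connected component of its solution set gives the exact semantics. No termination assumption is needed. For rational probabilities, expected results, higher moments, termination probabilities and expected polynomial costs are therefore algebraic or infinite. When the finite data is represented explicitly, they can be compared with a rational number in polynomial space. They are also computable semi-algebraic functions of the probabilities.

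## 1 Introduction

The automated analysis of probabilistic programs offers two kinds of guarantees. Template-based tools accept rich languages and give sound bounds when they succeed. Decision procedures always give the exact answer, but only for restricted models.

The two classical infinite-state models of the second kind are probabilistic pushdown automata [Esparza et al. 2005; Etessami and Yannakakis 2009] and probabilistic one-counter automata [Brázdil et al. 2014]. The former have recursion over finite data. The latter have an unbounded number but no procedures. The obvious combination, a pushdown automaton with a global counter, is Turing complete.

Avanzini, Moser and Schaper [2023] take the template route for programs with both features. They bound the expected return value of recursive procedures over the integers. The semantics is a higher-order fixed point, because the post-expectation changes with every pending call. They replace it by first-order constraints, in which *logical variables* index a family of post-expectations. This translation is sound, but it can lose precision.

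Their work raises a basic question. *Is there a class with general recursion and unbounded results, inspected by the caller, for which finitely many first-order constraints lose nothing?* We show that there is. It suffices that each activation owns a single counter, and that counters travel only from callee to caller, where they are added.

**Contributions.** We introduce *counter-returning programs*. They have finite data apart from this counter, probabilities that depend on the finite data only, and no non-determinism. Recursion may be mutual and non-linear, it may be controlled by earlier results, and it need not terminate. Post-expectations and costs may be any non-negative, eventually quasi-polynomial functions of the counter's positive part. Sizes are measured with the finite data expanded and integer constants in unary. We prove the following.

1. *Exact constraints* (Theorem 4.4). The discounted semantics is a specified connected component of the real solution set of a polynomial-size constraint system. This holds for all probabilities and all discount factors below one, without genericity or irreducibility assumptions.
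2. *Decidability* (Theorem 5.1). For rational probabilities the expected value is algebraic or infinite. Its finiteness and its comparison with a rational number are decidable in PSPACE. So are almost-sure termination and finiteness of the expected running time. The classical PSPACE bound for pushdown automata thus extends to unbounded results.
3. *Symbolic answers* (Theorem 5.1 and Corollary 5.2). The expected value is a semi-algebraic function of the probabilities, computable in exponential time. If post-expectation and costs are polynomials with non-negative coefficients, the dependence on an initial counter value is given by a computable linear recurrence.

The logical variable in our constraints is what combinatorialists call a *catalytic variable*. The constraints refine the kernel method for such variables [Bousquet-Mélou and Jehanne 2006; Notarantonio and Yurkevich 2023]. The main technical step is to show that the intended solution never meets a spurious one, even where roots of the kernel collide.

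**Outline.** Section 2 explains the problem and the method on examples. Section 3 defines the language. Section 4 presents the constraints, and Section 5 the decision procedures. Sections 6 and 7 discuss related work and conclude. Appendix A collects background results and Appendix B contains the proofs.

## 2 Expected Value Analysis, Decided

Write $\langle r\rangle=\max(r,0)$. In the following procedure, a worker collects the unfinished jobs of a random number of subordinates. It possibly receives two more, finishes one, and passes on the rest.

```
def backlog():
  var r := 0
  while (Bernoulli(1/2)) { r := r + backlog() };
  if (Bernoulli(p)) { r := r + 2 };
  r := r - 1;
  return ⟨r⟩
```

This is the parking process on a critical random tree. For $p\le 1/2$, a theorem of Curien and Hénard [2022] gives the expected result
$$\tfrac12\Bigl(1-2p-\sqrt{1-8p+4p^2}\Bigr)\quad\text{if } p\le 1-\tfrac{\sqrt3}{2},\qquad \infty\quad\text{otherwise.}$$
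The value is $1/4$ for $p=1/8$ and infinite for $p=1/7$. Their proof uses special properties of parking. We want an algorithm that also works with several procedures, and when the loop guard reads $r$.

**Why a bound on the mean is not inductive.** A typical specification with a logical variable $\ell$ bounds the pre-expectation of $\langle r\rangle+\ell$ by $\mu+\ell$. It says that the mean result is at most $\mu$.

This specification is also met by a callee that returns $N$ with probability $\mu/N$, and $0$ otherwise. With that callee, the body of `backlog` has a mean result tending to $\mu+p$ as $N\to\infty$. So for $p>0$ no such specification can be proved by induction. The caller needs to know more about the distribution.

**One multiplicative logical variable.** The post-expectations $r\mapsto u^r$, indexed by a logical variable $u$, determine the whole distribution. If $G(u)$ is their pre-expectation under `backlog`, then
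$$G(u)=S(0)+\frac{S(u)-S(0)}{u},\qquad S(u)=\frac{1-p+pu^2}{2-G(u)}.$$
The probability of result $j$ depends on that of result $j+1$. Comparing coefficients therefore never yields a closed finite system.

**Choosing the instances.** We instantiate $u$ at finitely many points, which are themselves unknowns. To see the idea, take a fair random walk that stops when it drops below zero, and discount each step by $t<1$. Its generating function satisfies
$$\bigl(u-\tfrac t2(u^2+1)\bigr)F(u)=u-\tfrac t2F(0).$$
The factor on the left is the *kernel*. Its root $U$ in the unit disc gives $F(0)=2U/t$. The other root gives a spurious solution. The two solutions never meet for $t<1$, and the correct one is the continuation of $U=0$ at $t=0$.

With recursion, the kernel is a matrix that depends on the unknown $F$. Its determinant can have multiple roots, and roots can merge as the parameters vary. We therefore never name individual roots. One template $D$ stands for the polynomial formed by all relevant roots, and a second template $T$ stands for the remainder of $F$ modulo a multiple of $D$.

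## 3 A Probabilistic Language with Unbounded Results

**Syntax.** A *counter-returning program* is a finite set of mutually recursive procedures. Globals, parameters and locals range over finite sets, with one exception: every activation has an integer variable $r$, initially $0$.

Commands are built by sequencing, conditionals and loops. The atomic commands are assignments and sampling instructions that involve finite variables only, together with
$$r:=r+b,\qquad r:=r+g(\vec E),\qquad \mathtt{return}\ \langle r\rangle .$$
Here $b\in\mathbb Z$ is a constant, $g$ is a procedure, and the arguments $\vec E$ do not mention $r$. Guards combine conditions on the finite variables with comparisons of $r$ to constants.

Further finite results can be returned through globals. The command $r:=0$ is definable by loops. A result can be inspected before it is added, by wrapping the call in another procedure.

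**Machines.** We work with a normal form. A *machine* has a finite set $L$ of locations and a start location $e_0$. A configuration is a non-empty stack of frames $(q,r)\in L\times\mathbb N$, written with the top on the left. Each location carries one of five instructions.

| Instruction at $q$ | Step |
|---|---|
| choose | $(q,r)w\to(q',r)w$ with probability $p_{q,q'}$ |
| inc | $(q,r)w\to(q^+,r+1)w$ |
| test | $(q,0)w\to(q^0,0)w$ and $(q,r+1)w\to(q^-,r)w$ |
| call | $(q,r)w\to(e_q,0)(q,r)w$ |
| exit | $(q,r)(q',r')w\to(\mathrm{ret}(q',q),\,r+r')w$ |

The locations $q^+,q^0,q^-,e_q$ and $\mathrm{ret}(q',q)$ are part of the machine. A single frame at an exit is *terminal* and has no successor. The probability vector $p=(p_{q,q'})$ ranges over a product of simplices $\Pi$.

Machines without inc and test are recursive Markov chains, which are equivalent to probabilistic pushdown automata. Machines without call are probabilistic one-counter automata.

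**Proposition 3.1.** *A counter-returning program, with finite data expanded and integer constants in unary, translates into a machine in polynomial time. Each step of the program is simulated by finitely many steps of the machine. When a simulated step begins, the top counter equals $\langle r\rangle$.*

**Expected values.** Let $s\ge1$. A function $h:L\times\mathbb N\to\mathbb Q_{\ge0}$ is *regular of order $s$* if, for each $q$ and each residue class modulo $s$, the values $h(q,r)$ with $r\ge s$ in that class agree with a polynomial of degree less than $s$. It is represented by its values for $r<s+s^2$. For suitable $s$, examples are $r^j$, $\langle r-b\rangle$, and indicators of comparisons and congruences.

Fix a post-expectation $f$, vanishing outside the exits, and a cost function $c$, both regular of order $s$. For a run from $(e_0,0)$, let $\mathrm{top}_m$ be the top frame after $m$ steps and let $\rho_m$ be the sum of all counters on the stack. For $0\le t\le1$ put
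$$\mathrm{val}_t(p)=\mathbb E\Bigl[\sum_m t^{\,m+\rho_m}\bigl(c(\mathrm{top}_m)+[\text{configuration } m\text{ is terminal}]\cdot f(\mathrm{top}_m)\bigr)\Bigr].$$
The sum ranges over all configurations of the run, and $0^0=1$.

The quantity of interest is $\mathrm{val}(p)=\mathrm{val}_1(p)\in[0,\infty]$. For $c=0$ it is the weakest pre-expectation of $f$. For $f=0$ it is the expected total cost, including the cost of diverging runs. By monotone convergence,
$$\mathrm{val}(p)=\sup_{t<1}\mathrm{val}_t(p).\tag{1}$$

## 4 Inference

Throughout, $\theta=(p,t)$ ranges over $\Pi\times[0,1)$ and $n=|L|^2$. We omit the subscript $\theta$ where it is clear.

Let $W$ be the Banach algebra of real power series $X=\sum x_ru^r$ with $\|X\|=\sum|x_r|<\infty$. Vectors in $W^n$ are indexed by $L\times L$. They carry the sum norm and the coefficientwise order. Put $\Delta X=(X-X(0))/u$.

A monic polynomial is *stable* if all its roots lie in the open unit disc. Elements of $W$ can be divided with remainder by stable polynomials (Lemma A.1).

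**Procedure summaries.** Let $\pi_m(e;q,r)$ be the probability that the run from $(e,0)$ is in the single-frame configuration $(q,r)$ after $m$ steps. Define $F=F_\theta$ by
$$F_{e,q}=\sum_{m,r}\pi_m(e;q,r)\,t^mu^r .$$
Put $a_{e,q}=[e=q]$ and
$$(PX)_{e,q'}=\sum_{q\text{ choose}}p_{q,q'}X_{e,q},\qquad (P_+X)_{e,q'}=\sum_{q\text{ inc},\ q^+=q'}X_{e,q}.$$
Define $P_0$ and $P_-$ like $P_+$, summing over tests with $q^0=q'$ and $q^-=q'$ respectively. Calls are described by the bilinear map
$$Q(X,Y)_{e,q'}=\sum_{\substack{q\text{ call},\ x\text{ exit}\\ \mathrm{ret}(q,x)=q'}}X_{e,q}\,Y_{e_q,x}.$$
Write $Q'(X)$ for the matrix of $Y\mapsto Q(X,Y)+Q(Y,X)$. Finally, let
$$\Phi(X)=t\bigl(PX+uP_+X+P_0X(0)+P_-\Delta X\bigr)+t^2Q(X,X).$$

**Lemma 4.1.** *The map $\theta\mapsto F_\theta\in W^n$ is continuous, and*
$$F=a+\Phi(F).\tag{2}$$
*Every $X\ge0$ in $W^n$ with $X\ge a+\Phi(X)$ satisfies $X\ge F$.*

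**The kernel.** For $X\in W^n$ define the *residual* and the *kernel matrix*
$$R(X)=u\bigl(X-a-\Phi(X)\bigr),\qquad K(X)=uI-t\bigl(uP+u^2P_++P_-\bigr)-t^2u\,Q'(X).$$
Let $\delta(X)$ be the determinant of $K(X)$ and $K^\sharp(X)$ its adjugate. If $Y(0)=0$, then $u\Delta Y=Y$, and so
$$R(X+Y)=R(X)+K(X)Y-t^2u\,Q(Y,Y).\tag{3}$$

The next lemma rests on the probabilistic meaning of (2). It replaces the genericity assumptions of the kernel method.

**Lemma 4.2 (Non-degeneracy).** *For every $\theta$, the following hold.*

1. *The operator $I-\Phi'(F)$ on $W^n$ has a bounded inverse, where $\Phi'$ denotes the derivative of $\Phi$.*
2. *The function $\delta(F)$ has no zero on the unit circle, and exactly $n$ zeros in the open unit disc, counted with multiplicity.*

Let $D_\theta$ be the monic real polynomial of degree $n$ with these zeros.

**Reading off the value.** For regular $h$ of order $s$ and $e\in L$, define
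$$\Lambda^h_e(X)=\sum_{q,r}h(q,r)\,t^r\,[u^r]X_{e,q}.$$
Let $h_{e'}(q,r)$ be $1$ if $q$ is a call with $e_q=e'$, and $0$ otherwise. Put
$$B(X)_{e,e'}=t\,\Lambda_e^{h_{e'}}(X),\qquad M=u^s(u^s-t^s)^s .$$
The polynomial $M$ is stable, has degree $d=s+s^2$, and vanishes at $0$.

**Lemma 4.3.** *Each $\Lambda^h_e$ vanishes on $M\cdot W^n$. The matrix $I-B(F)$ is invertible. With $z_\theta=(I-B(F))^{-1}\Lambda^c(F)$ we have*
$$\mathrm{val}_t(p)=\Lambda^f_{e_0}(F)+(z_\theta)_{e_0}.$$

**The constraints.** Let $T_\theta$ be the remainder of $F_\theta$ modulo $MD_\theta$. The unknowns of our system are:

- a monic real polynomial $D$ of degree $n$;
- a vector $T$ of $n$ real polynomials of degree less than $n+d$;
- a vector $z\in\mathbb R^L$ and a number $y\in\mathbb R$.

The constraints are
$$\begin{aligned}
\delta(T)&\equiv0 \pmod{D}, &&\text{(c1)}\\
R(T)&\equiv0 \pmod{D}, &&\text{(c2)}\\
K^\sharp(T)\,R(T)&\equiv0 \pmod{MD^2}, &&\text{(c3)}\\
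z=\Lambda^c(T)+B(T)z,\qquad y&=\Lambda^f_{e_0}(T)+z_{e_0}. &&\text{(c4)}
\end{aligned}$$
The congruences are in $\mathbb R[u]$ and their moduli are monic. They are therefore finitely many polynomial equations in $\theta$ and the unknown coefficients.

At a simple root of $D$, the three congruences say that the kernel is singular, that equation (2) holds, and that its derivative in $u$ is solvable. As congruences they remain meaningful at multiple roots.

**Theorem 4.4 (Exactness Theorem).** *Let $\Pi'\subseteq\Pi$ be non-empty and connected. Let $V$ be the set of solutions $(\theta,D,T,z,y)$ of (c1)–(c4) with $\theta\in\Pi'\times[0,1)$. Then*
$$\Gamma=\bigl\{(\theta,D_\theta,T_\theta,z_\theta,\mathrm{val}_t(p)) : \theta=(p,t)\in\Pi'\times[0,1)\bigr\}$$
*is a connected component of $V$. The set of solutions with $t=0$, $D=u^n$ and $T=a$ is non-empty and contained in $\Gamma$.*

So every continuous path of solutions that starts from the trivial one consists of exact values. The proof lifts any solution near $\Gamma$ to a true solution of (2) near $F$. By Lemma 4.2, the only such solution is the semantics.

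## 5 Automation

Theorem 4.4 turns questions about expected values into connectivity questions about semi-algebraic sets.

**Theorem 5.1 (Decidability Theorem).** *Let a machine be given, together with regular $f$ and $c$.*

1. *The set $\{p\in\Pi:\mathrm{val}(p)<\infty\}$ and the graph of $\mathrm{val}$ over this set are semi-algebraic. Quantifier-free formulas for both can be computed in exponential time.*
2. *For rational $p$, the number $\mathrm{val}(p)$ is algebraic or infinite. Given rational $p$ and $\gamma$ in binary, each of*
$$\mathrm{val}(p)<\gamma,\qquad \mathrm{val}(p)=\gamma,\qquad \mathrm{val}(p)>\gamma,\qquad \mathrm{val}(p)=\infty$$
*is decidable in PSPACE.*

By Proposition 3.1 the theorem applies to counter-returning programs, with cost zero on auxiliary steps. Taking $f=r^j$ gives the moments of the result. Taking $f=1$ gives the termination probability. Unit costs give the expected running time.

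The comparison problems are hard for the square-root-sum problem and for PosSLP, because this already holds for recursive Markov chains [Etessami and Yannakakis 2009].

**Symbolic inputs.** The main procedure may also receive an unbounded input. Let $v_q(N)$ be the value when the machine starts from $(q,N)$.

**Corollary 5.2.** *Let $p$ be rational. At each location, let $f$ and $c$ be polynomials in $r$ with non-negative rational coefficients. One can compute a substochastic matrix $G$ with algebraic entries, and vectors $v(0),b_0,\dots,b_k$ with algebraic or infinite entries, such that*
$$v(N)=\sum_{j=0}^k b_jN^j+G\,v(N-1)\qquad\text{for all }N\ge1,$$
*with the convention $0\cdot\infty=0$.*

**Phase diagrams.** Consider parking on a Galton–Watson tree with finitely many types, where offspring and arrival laws have fixed finite supports. It is a counter-returning program with one procedure per type, like `backlog`. The expected flux at the root, counted on finite trees, is therefore a computable semi-algebraic function of the probabilities. In particular, the region where it is finite can be computed exactly.

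**Limits.** The following standard observations show why the language is restricted.

- Two tested integer variables in one activation simulate a two-counter machine.
- If $r$ is passed to the callee as well as returned, it acts as a global counter. The call stack then supplies a second one.
- With non-deterministic choice, quantitative termination is undecidable even without $r$ [Etessami and Yannakakis 2015].
- If results may be subtracted from each other, algebraicity fails. The number of leaves of a critical binary tree equals $j\ge1$ with probability $\bigl|\binom{1/2}{j}\bigr|$. By Gauss's summation formula, two independent copies agree with probability $\sum_{j\ge1}\binom{1/2}{j}^2=4/\pi-1$.

## 6 Related Work

**Expected value analysis.** The problem, the quantity $\mathbb E\langle r\rangle$, and the plan of reaching first-order constraints through logical variables come from Avanzini et al. [2023]. Their language is far more general than ours, and their method is implemented and fast. We obtain exactness and completeness on a fragment.

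For loops, Moosbrugger et al. [2022] compute moments exactly in the presence of polynomial arithmetic, provided that guards read finite-valued variables only. Haase et al. [2026] synthesise loop invariants as generating functions of occupation measures.

**Decidable infinite-state models.** The decomposition behind (2) is the usual one for pushdown automata and recursive Markov chains [Esparza et al. 2005; Etessami and Yannakakis 2009]. There it yields a finite monotone polynomial system. Rewards can be accumulated in those models, but the program cannot test them. Li et al. [2022] and Dal Lago et al. [2026] extend the algebraic approach to restricted higher-order recursion.

Brázdil et al. [2014] analyse one-counter automata. Boreale et al. [2026] apply the linear kernel method to one-counter loops. Their procedure needs a rank condition and is proved complete for one control state. Neither model has procedures.

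The non-probabilistic relative of our machines is the branching vector addition system of dimension one [Göller et al. 2016]. We know of no earlier decision procedure for a probabilistic model that combines general recursion with unbounded results that are added and tested.

**Catalytic equations.** Equation (2) is a system with one catalytic variable. Solutions of such systems are algebraic power series. This follows from a theorem of Popescu [1986]. Effective proofs are due to Bousquet-Mélou and Jehanne [2006] for one equation and to Notarantonio and Yurkevich [2023] for systems.

The last paper is technically the closest to ours. Given Lemma 4.1, it provides another route to algebraicity for fixed rational probabilities. One could also base a decision procedure on its algorithm, which is bounded by exponentially many arithmetic operations. It deforms the equations to make the kernel roots distinct, and proves non-singularity over a field of formal series. This leaves open what happens at particular real values of $t$ and $p$. Constraints (c1)–(c3) are a form of its root equations that needs no deformation. Theorem 4.4 isolates their solution at every parameter value, which is what our PSPACE bound and parametric result use.

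Positive linear catalytic systems reduce to monotone polynomial systems [Banderier and Drmota 2026]. Non-linear equations typically have coefficient exponent $-5/2$ [Drmota et al. 2022; Contat and Curien 2025], which monotone polynomial systems cannot produce [Banderier and Drmota 2015]. So the technique for pushdown automata does not transfer directly.

Two further ideas are borrowed. Lifting an approximate solution modulo the square of a Jacobian determinant is due to Tougeron [1972], and is combined with Weierstrass division by Artin [1969]. Counting kernel roots in the unit disc is classical in queueing theory [Neuts 1989].

## 7 Conclusion

For counter-returning programs, the higher-order fixed point can be replaced without loss by finitely many first-order constraints and a connectivity condition. Expected values are then decidable in polynomial space and semi-algebraic in the probabilities.

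We have not implemented the procedure. Theorem 4.4 suggests numerical path tracking from $t=0$ as a practical approach. Two questions remain open: whether the connectivity condition can be replaced by a polynomial-size existential formula, and whether decidability survives when results of both signs are added and tested.

## A Mathematical Background

The algebra $W$ is an integral domain. Its elements are continuous on the closed unit disc and holomorphic inside. By Wiener's lemma, an element without zeros in the closed disc is a unit. As in any Banach algebra, the units form an open set and inversion is continuous.

**Lemma A.1 (Division).** *Let $N$ be a stable real polynomial. Every $X\in W$ has a unique decomposition $X=NH+T$, with $H\in W$ and $T$ a polynomial of degree less than $\deg N$. For fixed $\deg N$, both $H$ and $T$ depend continuously on $(X,N)$.*

*Proof.* Allow complex coefficients. For $|\alpha|<1$,
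$$X=(u-\alpha)\sum_{j\ge0}\alpha^j\Delta^{j+1}X+X(\alpha).$$
Since $\|\Delta\|\le1$, the series of operators converges in norm and is continuous in $\alpha$. Iterating over the roots of $N$ gives existence. It also gives continuity, because the roots of a convergent sequence of monic polynomials can be ordered so that they converge.

If $NH+T=0$, then $T$ vanishes at all roots of $N$ with multiplicity. Hence $T=0$ and $H=0$. This proves uniqueness, which in turn shows that $H$ and $T$ are real. ∎

In particular, a polynomial is divisible by $N$ in $W$ if and only if it is divisible by $N$ in $\mathbb R[u]$.

We use three results from real algebraic geometry. Recall that the connected components of a semi-algebraic set are path connected.

**Theorem A.2** [Canny 1988; 1993]. *Let $S$ be given by a quantifier-free formula over rational polynomials of degree at most two. Whether two given rational points lie in the same connected component of $S$ is decidable in PSPACE.*

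**Theorem A.3** [Basu et al. 2006, Chapter 16]. *For such a formula of size $\sigma$, quantifier-free descriptions of the components of $S$ can be computed in time $2^{\mathrm{poly}(\sigma)}$. Their degrees and coefficient bit sizes obey the same bound.*

**Theorem A.4** [Basu et al. 2006, Chapter 14]. *Consider a formula over the reals with a fixed number of quantifier blocks and $\mathrm{poly}(\sigma)$ variables. Suppose its length, degrees and integer coefficient bit sizes are at most $2^{\mathrm{poly}(\sigma)}$. Then an equivalent quantifier-free formula, with bounds of the same form, can be computed in time $2^{\mathrm{poly}(\sigma)}$.*

## B Omitted Proofs

### Proof of Proposition 3.1

A location records the *control state*, that is, the program point and the values of the finite variables. Entries pass arguments and globals, and exits pass globals back. Only negative values of $r$ need an idea.

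We represent an activation by its own frame with $j\ge0$ *auxiliary* frames above it. A bit in the location tells whether a frame is auxiliary. Only the topmost of these $j+1$ frames may have a non-zero counter, and it holds the current control state. The value of $r$ is this counter minus $j$. Between commands we maintain that the counter is zero if $j>0$. It then equals $\langle r\rangle$.

To decrement $r$, decrement the counter if it is positive. Otherwise call a new auxiliary frame, passing the control state through the entry.

Increments and procedure calls act on the top counter. Afterwards we restore the invariant. While the top frame is auxiliary and its counter is positive, decrement the counter and exit, passing the control state through the exit. The rest of the counter is added to the zero counter below. This preserves $r$ and stops after at most $j$ rounds.

The sign of $r$ is read from the bit and a test, whose decrement is then undone. To compare $r$ with $b$, subtract $b$, read the sign, and add $b$ again. To return $\langle r\rangle$, exit all auxiliary frames and then the frame of the activation. The construction has polynomial size. ∎

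### Proof of Lemma 4.1

For fixed $e$ and $m$, only finitely many $\pi_m(e;q,r)$ are non-zero. They are polynomials in $p$ and sum to at most one. So the series defining $F$ converges in $W^n$, locally uniformly in $\theta$. This gives continuity and $\|F\|\le|L|/(1-t)$.

Consider a run from $(e,0)$ to a single-frame configuration. The empty run contributes $a$. If the last step is a choose, inc or test step, it starts from a single frame. These runs give the four linear terms of $\Phi(F)$.

Otherwise the last step is an exit. Let $(q,r)$ be the last earlier single-frame configuration, so $q$ is a call. The run splits uniquely into a run to $(q,r)$, the call step, a run from $(e_q,0)$ to an exit frame $(x,r')$, and the exit step. Probabilities multiply, while lengths and counters add. These runs give $t^2Q(F,F)$, which proves (2).

For the last claim, let $X_0=0$ and $X_{j+1}=a+\Phi(X_j)$. The map $\Phi$ is monotone on non-negative vectors, so $X_j\le X$ for all $j$. Now regard $t$ as an indeterminate. The coefficient of $t^m$ on the right of (2) involves only coefficients of lower order. Hence $X_j$ agrees with $F$ below order $t^j$, and its other coefficients are non-negative. Letting $j\to\infty$ gives $F\le X$. ∎

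### Proof of Lemma 4.2

*Part 1.* Put $A=\Phi'(F)$, so that
$$AH=t\bigl(PH+uP_+H+P_0H(0)+P_-\Delta H\bigr)+t^2Q'(F)H .$$
This bounded operator preserves non-negativity. Choose $\kappa>1$ with $\kappa t<1$, and let $H\ge0$ satisfy $\|H\|\le\kappa-1$.

Perturb the machine as follows. Each frame created for an entry $e$, including the initial frame, starts as $(q,r)$ with probability $[u^r](a+H)_{e,q}/\kappa$. These probabilities sum to at most one, and the run is aborted with the remaining probability.

Let $G$ be the vector of summaries of this process with discount $\kappa t$. The argument for Lemma 4.1 gives $\|G\|\le|L|/(1-\kappa t)$ and
$$G=(a+H)/\kappa+\Phi_{(p,\kappa t)}(G).$$
For $X=\kappa G$ this reads $X=a+H+\kappa\,\Phi(X)$. Hence $X\ge a+H+\Phi(X)$, and $Y=X-F$ is non-negative by Lemma 4.1. Moreover,
$$Y\ \ge\ H+\Phi(F+Y)-\Phi(F)\ \ge\ H+AY .$$
Iterating gives $\sum_jA^jH\le Y\le X$. Norms add on non-negative vectors, so
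$$\sum_j\|A^jH\|\le\kappa|L|/(1-\kappa t).$$
By scaling, and by splitting into positive and negative parts, there is a constant $C$ with
$$\sum_{j\ge0}\|A^jH\|\le C\|H\|\qquad\text{for all }H\in W^n.\tag{4}$$
Thus $H\mapsto\sum_jA^jH$ is a bounded two-sided inverse of $I-A$.

*Part 2.* Consider the non-negative real matrix
$$J=t(P+P_++P_-)+t^2Q'(F(1)).$$
If $H(0)=0$, then $(AH)(1)=J\,H(1)$. For $k\ge1$, the operator $A$ maps $u^kW^n$ into $u^{k-1}W^n$. So for $v\in\mathbb R^n$ and $H=u^kv$ we have $(A^jH)(1)=J^jv$ for all $j\le k$. By (4),
$$\sum_{j\le k}\|J^jv\|_1\le C\|v\|_1$$
for every $k$. Hence $J$ has spectral radius less than one.

Write $K(F)=uI-N(u)$. The entries of $N$ have non-negative coefficients and $N(1)=J$. On the unit circle we therefore have $|N(u)|\le J$ entrywise, so $N(u)$ has spectral radius less than one.

It follows that $\det(uI-\lambda N(u))$ has no zero on the circle for any $\lambda\in[0,1]$. Its winding number is thus independent of $\lambda$, and at $\lambda=0$ it equals $n$. The argument principle at $\lambda=1$ completes the proof. ∎

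### Proof of Lemma 4.3

A regular $h$ grows polynomially and $t<1$, so $\Lambda_e^h$ is a bounded functional. It suffices to evaluate it on the vector with entry $u^rM$ at position $(e,q)$ and zero elsewhere. The result is
$$t^{\,r+s+s^2}\sum_{i=0}^s(-1)^{s-i}\binom si\,h(q,\,r+s+si).$$
The sum is an $s$-th finite difference of a polynomial of degree less than $s$, so it vanishes.

Next, cut a run that ends with $j+1$ frames at its $j$ pending calls. This shows that $(B(F)^j\Lambda^h(F))_e$ is the expectation, for the run from $(e,0)$, of
$$\sum_m t^{\,m+\rho_m}\,h(\mathrm{top}_m)\,[\text{configuration }m\text{ has }j+1\text{ frames}].$$
For $h=1$ the sum over all $j$ is at most $1/(1-t)$. Every entry of $\Lambda^1(F)$ is at least one, because of the empty run. So $\sum_jB(F)^j$ converges and is the inverse of $I-B(F)$.

For $h=c$, the same formula shows that $(z_\theta)_{e_0}$ is the cost part of $\mathrm{val}_t(p)$. The remaining part is $\Lambda^f_{e_0}(F)$, since $f$ vanishes outside the exits. ∎

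### Proof of Theorem 4.4

Call $X\in W^n$ *admissible* for $(\theta,D)$ if (c1)–(c3) hold with $X$ in place of $T$, as divisibility statements in $W$.

**Step 1: admissibility depends only on $X$ modulo $MD$.** Let $X$ be admissible and let $X'=X+MDH$ with $H\in W^n$. Then $K(X')\equiv K(X)$ modulo $MD$, and the same holds for $\delta$ and $K^\sharp$. This gives (c1) for $X'$.

Since $M(0)=0$, identity (3) applies:
$$R(X')=R(X)+MD\,K(X)H-t^2uM^2D^2\,Q(H,H).$$
So $D$ divides $R(X')$, which is (c2). Using this fact in the first congruence below, we obtain
$$K^\sharp(X')R(X')\equiv K^\sharp(X)R(X')\equiv K^\sharp(X)R(X)+MD\,\delta(X)H\equiv0\pmod{MD^2}.$$
This is (c3).

**Step 2: $\Gamma$ is a closed, connected subset of $V$.** By Lemma 4.2 and Lemma A.1, $\delta(F_\theta)=D_\theta\,\omega_\theta$ for some $\omega_\theta\in W$. This $\omega_\theta$ has no zero in the closed disc, so it is a unit.

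Since $R(F_\theta)=0$, the vector $F_\theta$ is admissible for $(\theta,D_\theta)$. By Step 1, so is $T_\theta$. The moduli are stable, so the congruences hold in $\mathbb R[u]$. By Lemma 4.3, constraint (c4) with $T=T_\theta$ has the unique solution $(z,y)=(z_\theta,\mathrm{val}_t(p))$. Hence $\Gamma\subseteq V$.

By Lemma 4.1 and Rouché's theorem, $D_\theta$ is continuous in $\theta$. So is $T_\theta$, by Lemma A.1, and so is the unique solution of (c4). Thus $\Gamma$ is the graph of a continuous function on the connected set $\Pi'\times[0,1)$. It is therefore connected and closed in $V$.

At $t=0$ we have $F=a$ and $K(F)=uI$. Hence $D_\theta=u^n$ and $T_\theta=a$, which proves the last sentence of the theorem.

It remains to show that $\Gamma$ is open in $V$. Let $(\theta_j,D_j,T_j)$ be solutions of (c1)–(c3) that converge to $(\theta,D_\theta,T_\theta)$. Because (c4) then has a unique solution, it suffices to prove that $D_j=D_{\theta_j}$ and $T_j=T_{\theta_j}$ for all large $j$. A subscript $j$ on $M,R,K,\delta$ or $\Phi$ refers to the parameter $\theta_j$. For large $j$ the polynomial $D_j$ is stable.

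**Step 3: lifting to an exact solution.** Write $F_\theta=T_\theta+MD_\theta H$ with $H\in W^n$, and put
$$X_j=T_j+M_jD_jH .$$
Then $X_j\to F_\theta$. By Step 1, $X_j$ is admissible for $(\theta_j,D_j)$. So there are $\omega_j\in W$ and $S_j\in W^n$ with
$$\delta_j(X_j)=D_j\,\omega_j,\qquad K_j^\sharp(X_j)R_j(X_j)=M_jD_j^2\,S_j .$$
By the continuity in Lemma A.1, $\omega_j\to\omega_\theta$ and $S_j\to0$. For large $j$, the elements $\omega_j$ are thus units with uniformly bounded inverses.

For $Y\in W^n$, identity (3) gives
$$K_j^\sharp(X_j)\,R_j(X_j+M_jD_jY)=M_jD_j^2\Bigl(S_j+\omega_jY-t_j^2uM_j\,K_j^\sharp(X_j)\,Q(Y,Y)\Bigr).$$
The bracket vanishes exactly when $Y=b_j+\beta_j(Y,Y)$, where
$$b_j=-\omega_j^{-1}S_j,\qquad \beta_j=\omega_j^{-1}t_j^2uM_j\,K_j^\sharp(X_j)\,Q .$$
Here $b_j\to0$, and the norms of the bilinear maps $\beta_j$ are bounded by a constant $C'$. Once $4C'\|b_j\|<1$, the map $Y\mapsto b_j+\beta_j(Y,Y)$ is a contraction of the closed ball of radius $2\|b_j\|$ into itself. Let $Y_j$ be its fixed point, and put
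$$Z_j=X_j+M_jD_jY_j .$$

Then $Z_j\to F_\theta$ and $K_j^\sharp(X_j)R_j(Z_j)=0$. Multiplying by $K_j(X_j)$ gives $D_j\omega_jR_j(Z_j)=0$. Since $W$ is an integral domain, $R_j(Z_j)=0$, and hence $Z_j=a+\Phi_j(Z_j)$.

**Step 4: identifying the lift.** The vector $F_{\theta_j}$ solves the same equation as $Z_j$, and it also converges to $F_\theta$. Since $\Phi_j$ is quadratic, subtracting the two equations gives
$$\Bigl(I-\Phi_j'\bigl(\tfrac12(Z_j+F_{\theta_j})\bigr)\Bigr)\bigl(Z_j-F_{\theta_j}\bigr)=0 .$$
The operator on the left converges in norm to $I-\Phi'(F_\theta)$, which is invertible by Lemma 4.2. So $Z_j=F_{\theta_j}$ for large $j$.

It follows that $F_{\theta_j}\equiv T_j$ modulo $M_jD_j$. By Step 1, $D_j$ divides $\delta_j(F_{\theta_j})$. Now $D_j$ is stable of degree $n$, and $\delta_j(F_{\theta_j})$ has exactly $n$ zeros in the disc. Hence $D_j=D_{\theta_j}$. Uniqueness of remainders gives $T_j=T_{\theta_j}$. ∎

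### Proof of Theorem 5.1

Let $\sigma$ be the input size.

**Size of the constraints.** The values of $f$ and $c$ that occur in (c4) are computed by interpolation in polynomial time. Determinants and adjugates have division-free arithmetic circuits of polynomial size [Berkowitz 1984]. We run these circuits on the coefficient vectors of polynomials in $u$, truncated at the polynomially bounded degree of the output. Taking a remainder modulo a monic polynomial is also division-free.

So a circuit of polynomial size evaluates all equations in (c1)–(c4). Introduce one variable for each gate. This describes a homeomorphic copy of $V$ by a polynomial-size formula of degree two. We identify $V$ with this copy.

**Part 1.** Take $\Pi'=\Pi$ and compute the components of $V$ by Theorem A.3. By Theorem 4.4, $\Gamma$ is the component that meets
$$V_0=V\cap\{t=0,\ D=u^n,\ T=a\}.$$
We select it using Theorem A.4.

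By (1), a real number $v$ equals $\mathrm{val}(p)$ exactly when two conditions hold:

- every point of $\Gamma$ over $p$ has $y\le v$;
- for every $\eta>0$, some point of $\Gamma$ over $p$ has $y>v-\eta$.

The value is finite exactly when such a $v$ exists. These formulas have a fixed number of quantifier blocks, so Theorem A.4 proves Part 1.

**A separation bound.** Now let $p$ and $\gamma$ be rational, and take $\Pi'=\{p\}$. Suppose $\mathrm{val}(p)$ is finite. The same construction gives a quantifier-free formula in one variable that defines the single point $\mathrm{val}(p)-\gamma$. Some non-zero polynomial in this formula vanishes there, since otherwise the formula would hold on a neighbourhood.

Thus $\mathrm{val}(p)-\gamma$ is a root of a non-zero integer polynomial with coefficients of bit size $2^{\mathrm{poly}(\sigma)}$. In particular, $\mathrm{val}(p)$ is algebraic. By Cauchy's root bounds there is a fixed polynomial $k=k(\sigma)$ such that, with $\varepsilon=2^{-2^k}$,
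$$\mathrm{val}(p)=\gamma\qquad\text{or}\qquad\varepsilon<|\mathrm{val}(p)-\gamma|<1/\varepsilon .$$
Consequently, whether or not the value is finite,
$$\mathrm{val}(p)\ge\gamma\iff\mathrm{val}(p)>\gamma-\varepsilon,\qquad\qquad \mathrm{val}(p)=\infty\iff\mathrm{val}(p)>\gamma+1/\varepsilon .$$
We add $\varepsilon=\varepsilon_k$ as a coordinate of $V$, using the equations $\varepsilon_0=\tfrac12$ and $\varepsilon_{i+1}=\varepsilon_i^2$.

**Reduction to connectivity.** Let $V_1$ be the subset of $V$ cut out by one of
$$y>\gamma,\qquad y>\gamma-\varepsilon,\qquad \varepsilon(y-\gamma)>1 .$$
By (1) and Theorem 4.4, the value exceeds the corresponding threshold if and only if some component of $V$ meets both $V_0$ and $V_1$.

Let $\mathbb R^\nu$ be the ambient space of $V$, and put
$$S=(V\times\{0\})\ \cup\ (V_0\times[-1,0])\ \cup\ (V_1\times[0,1])\ \cup\ (\mathbb R^\nu\times\{-1,1\}).$$
A path in $V$ from $V_0$ to $V_1$ extends to a path in $S$ from $(\mathbf 0,-1)$ to $(\mathbf 0,1)$. Conversely, a path in $S$ between these points has a segment that runs from height $-\tfrac12$ to height $\tfrac12$ and stays between these heights. Its projection is a path in $V$ from $V_0$ to $V_1$.

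The set $S$ has a polynomial-size description of degree two. By Theorem A.2, the three conditions $\mathrm{val}(p)>\gamma$, $\mathrm{val}(p)\ge\gamma$ and $\mathrm{val}(p)=\infty$ are decidable in PSPACE. The conditions in Part 2 are Boolean combinations of these. ∎

### Proof of Corollary 5.2

Add a copy of $L$ that is used only by the bottom frame. Calls from the copy enter the original locations and return into the copy. In the copy, redirect the zero branch of each test $q$ to a new exit labelled $q^-$.

Let $N\ge1$, and read a bottom counter $r$ of the new machine as $N+r$. The run of the new machine from the copy of $q$, with counter zero, then coincides with the original run from $(q,N)$ until the bottom counter first drops to $N-1$. That happens exactly when the new machine reaches a new exit.

Let $G_{q,q'}$ be the probability of reaching the new exit labelled $q'$. It does not depend on $N$. By the Markov property,
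$$v_q(N)=w_q(N)+\sum_{q'}G_{q,q'}\,v_{q'}(N-1),$$
where $w_q(N)$ is the value collected before the drop.

The number $w_q(N)$ is a value of the new machine. Its cost is $c(\cdot,N+r)$ on the copy and $c(\cdot,r)$ on the original locations. Its post-expectation is $f(\cdot,N+r)$ on the copied exits. Both are zero on the new exits.

Expand these functions in powers of $N$. The coefficients are polynomials in $r$ with non-negative coefficients, so they are regular. By linearity of expectation, $w_q(N)=\sum_j(b_j)_qN^j$, where each $(b_j)_q$ is a value of the new machine for regular functions. Theorem 5.1 computes these values, the entries of $G$, and $v(0)$. ∎
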